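# Kernel quantile gradients with a Gaussian kernel and Gaussian covariates: An exact rate of divergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, He and Wang (2021) select the covariates acting on a conditional distribution by thresholding squared gradient norms of kernel quantile regressions. Their theory places the quantile functions in the reproducing kernel Hilbert space (RKHS), which for the Gaussian kernel contains no nonzero sparse function. This paper studies the method outside the RKHS. We take standard normal covariates in fixed dimension, a fixed bandwidth $\sigma$, fixed quantile levels, a square-integrable response and a penalty $\lambda=n^{-a}$ with $0<a<1/2$. Suppose that one of the target quantile functions is not entire and satisfies a local margin condition. Then, along a subsequence, the score of every covariate, informative or not, diverges as $\lambda^{-\beta+o_P(1)}$, where
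$$\beta=\frac{\operatorname{artanh}(1/(2\omega))}{\operatorname{artanh}(1/\omega)},\qquad \omega=\sqrt{1+2/\sigma^2}.$$
No conditional distribution gives a larger exponent. For a family of models with a kink, the divergence holds along the whole sequence. If the conditional density is continuous and locally bounded below, a trimmed score separates the noise covariates from those acting on the chosen quantiles, without any smoothness of the quantile functions.

**MSC2020 subject classifications:** Primary 62G08, 62G20; secondary 41A25, 31A05.

**Keywords and phrases:** Conditional distribution, Gaussian kernel, lower bound, potential theory, sparse learning.

## 1. Introduction

Gradients offer a model-free way to decide which covariates matter. Chen, He and Wang [3] use this idea for the whole conditional distribution. They fit kernel quantile regressions at several levels and keep a covariate when its averaged squared partial derivative exceeds a threshold. With penalty $\lambda=n^{-1/4}$, they state a polynomial convergence rate for these scores and deduce selection consistency. Their analysis assumes a compact covariate space and quantile functions in the RKHS. In support of the latter assumption, they point to the universality of the Gaussian kernel, which they use in their simulations.

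However, a nonzero function in the Gaussian RKHS depends on every coordinate. For this kernel, a useful theory must therefore allow quantile functions outside the RKHS. It is natural to expect that such an extension costs only a slower rate. This paper shows that, for normal covariates, the scores of the noise covariates diverge instead.

Throughout, the dimension and bandwidth are fixed, $E(y^2)<\infty$, $\lambda\to0$ and $n\lambda^2\to\infty$. The covariates are standard normal unless stated otherwise. There are four contributions.

(i) We find the exact growth exponent, in every $\mathcal L^r$ with $r>1$, of the population quantile fit and its partial derivatives whenever the penalty term decays more slowly than every power of $\lambda$. The exponent depends only on $r$ and the bandwidth.

(ii) For $\lambda=n^{-a}$, we show that every non-entire quantile function satisfying a local margin condition makes all the scores diverge at this rate along a subsequence.

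(iii) For models with a kink, including the heteroscedastic model of [3] with normal covariates, we prove divergence along the whole sequence. Covariates entering only through a polynomial receive asymptotically the same score as noise. If correlated normal covariates are whitened inside the kernel, noise can outrank them, and then no threshold succeeds.

(iv) Under a positivity and continuity condition on the conditional density, we show that trimming the score removes the problem.

### 1.1. Related works

Derivative-based selection in an RKHS was developed in [13], and the thresholding method of [3] follows its least squares version in [6]. These works place the target in the RKHS. Gradients of kernel ridge regression are studied in [18] when the dimension grows with $n$. The failure found here occurs in fixed dimension and comes from the linear growth of the check loss.

The Gaussian RKHS is described in [9, 17], and its failure to contain a function of one coordinate is noted in [4]. Its approximation error for finitely smooth targets is known to decay only logarithmically [14]. Rates for misspecified kernel quantile regression are usually proved for clipped estimators [5, 16]. For the unclipped estimator, the closest result is due to Köhler [7]: it is consistent in $\mathcal L^1$ when $n\lambda^2\to\infty$, $E|y|<\infty$ and the quantile is unique. Our results show that $\mathcal L^1$ cannot be replaced there by $\mathcal L^r$ for any $r>1$, and give the exact exponent of the failure. We are not aware of an earlier divergence rate for this estimator or its gradients.

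Several ideas come from approximation theory. Hermite expansions can diverge in Gaussian $\mathcal L^r$ for $r\ne2$ [11]. Extremal polynomials for exponential weights are governed by explicit potentials [8], and our function $U$ below is a rescaled Hermite potential. The principle that near-best approximants of a non-analytic function have maximal growth in the complex plane appears in [2]. Potential theory is applied to the Runge phenomenon for Gaussian interpolation in [10]. Our additions are to show that the penalized quantile fit attains the potential in any dimension, and that all its partial derivatives then do so too.

### 1.2. Paper organization

Section 2 explains the mechanism and recalls the Gaussian RKHS. Section 3 defines the scores. Section 4 states the asymptotic results, Section 5 gives examples, and Section 6 summarizes. The proofs are in the Appendix.

## 2. Motivation and background

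### 2.1. Motivation

Let $F(\cdot|x)$ be the conditional distribution function of $y$ given $x\in\mathbb R^p$, and let $Q_\tau^*(x)$ be its $\tau$-quantile. A covariate $x_l$ is *noise* if $F(\cdot|x)$ does not depend on $x_l$, and *informative* otherwise. We write $\gamma$ for both the standard normal distribution on $\mathbb R^p$ and its density, and $\|\cdot\|_r$ for the norm of $\mathcal L^r(\gamma)$.

The mechanism is a mismatch between the loss and the score. The check loss controls $\int|Q|\,d\gamma$, so it tolerates oscillations of height about $1/\gamma(x)$. The penalty suppresses them only at distances of order $\sqrt{\log(1/\lambda)}$, where $1/\gamma(x)$ is a power of $1/\lambda$. The score squares these oscillations. The main task is to prove that the minimizer really produces them, in every coordinate direction.

### 2.2. Reproducing kernel

Let $K(x,u)=K_x(u)=\exp\{-|x-u|^2/(2\sigma^2)\}$, with RKHS $\mathcal H_K$. A function is *entire* if it extends holomorphically to $\mathbb C^p$. Write such a function as
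$$h(z)=e^{-z^Tz/(2\sigma^2)}H(z/\sigma),\qquad H(z)=\sum_\alpha c_\alpha z^\alpha,$$
and put $W(z)=e^{-2|\operatorname{Im}z|^2/\sigma^2}$. By [17], $\mathcal H_K$ consists of the real entire functions for which
$$\|h\|_K^2=\|H\|_F^2:=\sum_\alpha\alpha!\,c_\alpha^2=(\pi\sigma^2)^{-p}\int_{\mathbb C^p}|h|^2W\,dz\tag{2.1}$$
is finite. If $h\ne0$ does not depend on some coordinate, the integral is infinite. The squared norm is also a constant multiple of $\int|\widehat h(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi$, where $\widehat h$ is the Fourier transform. The reproducing property gives, for $z\in\mathbb C^p$ and $x,w\in\mathbb R^p$,
$$|h(z)|\le\|h\|_Ke^{|\operatorname{Im}z|^2/\sigma^2},\qquad|\partial_wh(x)|\le|w|\,\|h\|_K/\sigma.\tag{2.2}$$
Finally, $\mathcal H_K$ is dense in $\mathcal L^r(\gamma)$ for $1\le r<\infty$ [15, Theorem 4.63].

## 3. Methodology

Let $L_\tau(t)=t(\tau-1\{t\le0\})$ and $\mathcal E(h)=EL_\tau(y-h(x))$. Given independent copies $(x_i,y_i)_{i=1}^n$ of $(x,y)$, the estimator in (3.1) of [3] and its population version are
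$$\widehat Q_\tau=\operatorname*{argmin}_{h\in\mathcal H_K}\frac1n\sum_{i=1}^nL_\tau(y_i-h(x_i))+\lambda\|h\|_K^2,\qquad\widetilde Q_\tau=\operatorname*{argmin}_{h\in\mathcal H_K}\mathcal E(h)+\lambda\|h\|_K^2.$$
For levels $\tau_1,\dots,\tau_m$, the method selects $\{l:\widehat S_l>v_n\}$, where
$$\widehat S_l=\frac1{mn}\sum_{k=1}^m\sum_{i=1}^n\big(\partial_l\widehat Q_{\tau_k}(x_i)\big)^2.$$
For a constant $M>1$, we also consider the trimmed score
$$\widehat T_l=\frac1{mn}\sum_{k=1}^m\sum_{i=1}^n1\big\{x_i\in[-M,M]^p,\ |\widehat Q_{\tau_k}(x_i)|\le M\big\}\big(\partial_l\widehat Q_{\tau_k}(x_i)\big)^2,$$
which uses the same fits.

## 4. Asymptotic results

**Condition 1.** The dimension $p\ge2$, the bandwidth $\sigma$ and the distribution of $(x,y)$ are fixed, with $x\sim N(0,I_p)$ and $E(y^2)<\infty$. All levels lie in a fixed compact subinterval of $(0,1)$. The penalty is deterministic, with $\lambda\to0$ and $n\lambda^2\to\infty$.

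The range of $\lambda$ includes the choice $n^{-1/4}$ of [3]. For $r>1$, define
$$\omega=\sqrt{1+2/\sigma^2},\qquad s_*=\operatorname{artanh}\frac1\omega,\qquad s_r=\operatorname{artanh}\frac{1-1/r}\omega,\qquad\beta_r=\frac{s_r}{s_*},$$
and put $\beta=\beta_2\in(0,1/2)$. For example, $\beta\approx0.45$ when $\sigma=1$, and $\beta\approx0.29$ when $\sigma=4$.

**Theorem 1.** *Suppose Condition 1 holds. Let $r>1$, and let $g$ be $\widetilde Q_\tau$ or any of its first partial derivatives. There is a constant $C$ such that, for all small $\lambda$,*
$$\|g\|_r^2\le(\log(1/\lambda))^C\lambda^{-\beta_r}.$$
*Along any sequence of pairs $(\tau,\lambda)$ with $\lambda\to0$ and*
$$\lambda\|\widetilde Q_\tau\|_K^2=\lambda^{o(1)},\tag{4.1}$$
*we have $\|g\|_r^2=\lambda^{-\beta_r+o(1)}$.*

Theorem 1 needs no conditional density, and it treats informative and noise covariates alike. The next condition guarantees (4.1) along a subsequence.

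**Condition 2.** At one of the levels $\tau$, the function $Q_\tau^*$ is not almost everywhere equal to an entire function. Moreover, for each ball $B$ there is $c_B>0$ such that $|F(Q_\tau^*(x)+t\,|\,x)-\tau|\ge c_B|t|$ for $|t|\le1$ and almost every $x\in B$.

The second part is a local margin condition. It holds, for instance, for additive normal errors.

**Theorem 2.** *Suppose Conditions 1 and 2 hold, the levels are fixed, and $\lambda=n^{-a}$ with $0<a<1/2$. There is a deterministic subsequence of sample sizes along which*
$$\frac{\log\widehat S_l}{\log n}\xrightarrow{P}a\beta\qquad\text{for every }l=1,\dots,p.$$
*Along the same subsequence, at the level in Condition 2, $\|\widehat Q_\tau-Q_\tau^*\|_r^2=n^{a\beta_r+o_P(1)}$ for every $r>1$ with $Q^*_\tau\in\mathcal L^r(\gamma)$. Without Condition 2, $\widehat S_l=O_P(n^{a\beta}(\log n)^C)$ still holds.*

Thus even real analytic quantile functions can attain the worst possible exponent. To obtain a statement for all large $n$, consider the model
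$$y=\mu(x)+b_0|x_1|+(b_1+b_2|x_1|)\epsilon,\tag{4.2}$$
where $\mu$ is a polynomial, $b_1,b_2\ge0$, $b_1+b_2>0$, and $\epsilon\sim N(0,1)$ is independent of $x$. Here $x_1$ is the first covariate. If $\nu_\tau$ is the standard normal quantile, then $Q^*_\tau$ has a kink with coefficient $k_\tau=b_0+b_2\nu_\tau$.

**Theorem 3.** *Suppose Condition 1 and (4.2) hold. The levels and their number may depend on $n$. Assume that, for some fixed $c_0>0$, at least $c_0m$ of them satisfy $|k_\tau|\ge c_0$. Then, as $n\to\infty$,*
$$\frac{\log\widehat S_l}{\log(1/\lambda)}\xrightarrow{P}\beta\quad(1\le l\le p),\qquad\frac{\widehat S_l}{\widehat S_{l'}}\xrightarrow{P}1\quad(2\le l,l'\le p).$$

The second limit holds whether or not the two covariates appear in $\mu$. Theorem 3 has the following consequences for selection.

**Corollary 1.** *In the setting of Theorem 3, any threshold that is bounded in probability selects all $p$ covariates with probability tending to one. If (4.2) has a noise covariate, no deterministic sequence $v_n$ is selection consistent for both (4.2) and the model $y=K(0,x)\epsilon$.*

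**Corollary 2.** *In Theorem 3, let instead $x\sim N(0,\Sigma)$ for a nonsingular correlation matrix $\Sigma$, and use the kernel $\exp\{-(x-u)^T\Sigma^{-1}(x-u)/(2\sigma^2)\}$. Then*
$$\widehat S_l/\widehat S_{l'}\xrightarrow{P}(\Sigma^{-1})_{ll}/(\Sigma^{-1})_{l'l'}\qquad(2\le l,l'\le p).$$

With this kernel, the scores rank $x_2,\dots,x_p$ by their variance inflation factors. We now turn to the trimmed score.

**Condition 3.** The conditional distribution has a density $f(t|x)$ that is continuous in $t$ and bounded away from zero on bounded sets of $(x,t)$.

**Theorem 4.** *Suppose Conditions 1 and 3 hold and the levels are fixed. If $x_l$ is noise, then*
$$\int f(\widetilde Q_\tau(x)|x)\big(\partial_l\widetilde Q_\tau(x)\big)^2d\gamma(x)\le2\lambda\|\widetilde Q_\tau\|_K^2\to0,\tag{4.3}$$
*and $\widehat T_l\xrightarrow{P}0$ for every $M$. If some $Q^*_{\tau_k}$ is not almost everywhere a function of the covariates other than $x_l$, then for every sufficiently large $M$ there is $c>0$ with $P(\widehat T_l>c)\to1$.*

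Hence, if every informative covariate acts on one of the chosen quantiles, thresholding $\widehat T_l$ at a small enough constant is selection consistent for large enough $M$. The quantile functions may even be discontinuous. Inequality (4.3) also locates the difficulty: the loss controls a noise derivative only where the conditional density at the fitted value is not small.

## 5. Examples

**Example 1.** The first simulation model of [3] has additive normal errors, and its regression function is the sum of an entire function and $5\sin(\pi x_5)/(2-\sin(\pi x_5))$. This term has complex poles. With normal covariates and $\lambda=n^{-1/4}$, Theorem 2 gives every noise covariate a score of $n^{\beta/4+o_P(1)}$ along a subsequence. Theorem 4 shows that the trimmed score succeeds.

**Example 2.** After relabeling, the second model of [3] is $y=4x_2x_3+3|x_1|\epsilon$, with levels $0.1,0.25,0.75,0.9$. With normal covariates, Theorem 3 applies. The threshold in [3] is tuned over a bounded grid, so it eventually retains every covariate.

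Now let $p=5$, and let $x_4$ and $x_5$ have a nonzero correlation while being independent of the others. With the kernel of Corollary 2, both noise covariates outrank $x_2$ and $x_3$ with probability tending to one. No threshold, even one chosen with knowledge of the truth, then recovers the informative set.

**Example 3.** Compact support alone gives no guarantee that is uniform over designs. Let $t_n=2\sqrt{\log n}$ and $y=3|x_1|\epsilon$, and draw $x$ from $N(0,t_n^{-2}I_p)$ conditioned on $[-1,1]^p$. Use the levels of Example 2, the penalty $n^{-1/4}$, and the bandwidth $\sigma/t_n$, which matches the scale of the design.

The sample can be coupled with an unconditioned one so that they agree with probability tending to one. Multiplying $x$ and $y$ by $t_n$ leaves the scores unchanged and gives the setting of Theorem 3 with $\lambda=n^{-1/4}/t_n$. All scores are therefore $n^{\beta/4+o_P(1)}$.

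## 6. Summary

For normal covariates and a Gaussian kernel, the results of [3] cannot be extended, at any rate of convergence, to non-entire quantile functions satisfying the margin condition. The scores diverge with an explicit exponent, at least along a subsequence. Under Condition 3, trimming restores the separation between noise and signal.

The results have several limits. The $o(1)$ terms are not quantified, so we make no claim about moderate sample sizes. We do not treat a random bandwidth, penalties with $n\lambda^2\not\to\infty$, or a fixed compactly supported design. An incorrect ranking is proved only for the kernel of Corollary 2. In Theorem 4, suitable values of $M$ and of the threshold depend on the distribution, and Condition 3 excludes (4.2) with $b_1=0$.

## Appendix: Technical proofs

Write $q=q_\lambda=\widetilde Q_\tau$, $Q^*=Q^*_\tau$, $D=\log(1/\lambda)$ and $\kappa=1/(2+2\sigma^2)$. The penalty $\lambda$ is always taken small enough. Positive constants $c,C$ may change between lines but do not depend on $\lambda$ or $\tau$.

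Comparing $q$ with the zero function gives $\lambda\|q\|_K^2\le E|y|$ and $\|q\|_1\le C$. Put
$$\Delta(h)=\mathcal E(h)-\mathcal E(Q^*),\qquad A(\lambda)=\Delta(q)+\lambda\|q\|_K^2.$$
For fixed $\tau$, the density of $\mathcal H_K$ in $\mathcal L^1(\gamma)$ gives $A(\lambda)\to0$.

The representer and stability theorems for convex Lipschitz losses [15, Sections 5.2–5.3] provide a function $\psi_0(x,y)$ with $|\psi_0|\le1$ such that $q=E[\psi_0K_x]/(2\lambda)$ and
$$\|\widehat Q_\tau-q\|_K\le\frac1\lambda\Big\|\frac1n\sum_i\psi_0(x_i,y_i)K_{x_i}-E[\psi_0K_x]\Big\|_K.$$
With $\psi(x)=E[\psi_0|x]$, it follows that
$$q=\frac1{2\lambda}\int K_u\psi(u)\,d\gamma(u),\qquad|\psi|\le1,\qquad E\|\widehat Q_\tau-q\|_K^2\le\frac1{n\lambda^2}.\tag{A.1}$$

Let $T_Nh$ be the Taylor polynomial of degree $N$ at the origin. If $\|h\|_K\le C\lambda^{-1/2}$, then (2.2) gives $|h|\le\lambda^{-C}$ on $|z|\le\sqrt D$. Cauchy's estimates on complex lines then give
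$$\sup_{|z|\le\varrho\sqrt D}|h-T_Nh|\le\lambda^{-C}\varrho^{N+1},\qquad0<\varrho\le1/2.\tag{A.2}$$

**Lemma 1.** *For a fixed vector $w$, let $\widehat S_w$ be the score with $\partial_w$ in place of $\partial_l$, and let $S_w=m^{-1}\sum_k\|\partial_w\widetilde Q_{\tau_k}\|_2^2$. Then $E|\widehat S_w^{1/2}-S_w^{1/2}|^2\le C/(n\lambda^2)$.*

**Proof of Lemma 1:** Let $\bar S$ be the empirical score computed with the population fits. By the triangle inequality, (2.2) and (A.1), $E|\widehat S_w^{1/2}-\bar S^{1/2}|^2\le C/(n\lambda^2)$. Also, $\bar S$ is an average of independent variables in $[0,C/\lambda]$ with mean $S_w$. If $S_w>0$, then
$$E|\bar S^{1/2}-S_w^{1/2}|^2\le\operatorname{Var}(\bar S)/S_w\le C/(n\lambda).$$
If $S_w=0$, then $\bar S=0$ almost surely. ■

**Lemma 2.** *For $|\alpha|\le2$, $x,\xi\in\mathbb R^p$ and $z\in\mathbb C^p$,*
$$|\widehat{q\gamma}(\xi)|\le C\min\{1,\lambda^{-1/2}e^{-|\xi|^2/(2\omega^2)}\},\tag{A.3}$$
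$$|\partial^\alpha q(x)|\le D^C(1+|x|)^2e^{|x|^2/2},\tag{A.4}$$
$$|\partial^\alpha q(z)|\le\lambda^{-1}\{C(1+|z|)\}^{|\alpha|}\exp\Big\{\frac{|\operatorname{Im}z|^2}{2\sigma^2}-\kappa|\operatorname{Re}z|^2\Big\}.\tag{A.5}$$
*In particular, $|q|W^{1/2}\le\lambda^{-1}e^{-\kappa|z|^2}$. If $h\in\mathcal H_K$ satisfies $|h|W^{1/2}\le\lambda^{-2}e^{-\kappa|z|^2}$, then for $0\le\varepsilon\le\kappa/2$,*
$$(\pi\sigma^2)^{-p}\int|h|^2e^{2\varepsilon|z|^2}W\,dz\le\lambda^{-16\varepsilon/\kappa}\|h\|_K^2+C.\tag{A.6}$$

**Proof of Lemma 2:** The first bound in (A.3) follows from $\|q\|_1\le C$. By (2.2), $|(q\gamma)(x+ib)|\le\|q\|_Ke^{\omega^2|b|^2/2}\gamma(x)$. Shifting the Fourier contour to $b=-\xi/\omega^2$ gives the second bound.

Fourier inversion now bounds $q\gamma$ and its first two derivatives by $D^C$, which yields (A.4).

For (A.5), differentiate the integral in (A.1) and use $|\psi|\le1$ together with
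$$|K(z,u)|=e^{|\operatorname{Im}z|^2/(2\sigma^2)}K(\operatorname{Re}z,u),\qquad\int K(x,u)\,d\gamma(u)\le e^{-\kappa|x|^2}.$$
The derivatives contribute Gaussian moments of order $(1+|z|)^{|\alpha|}$.

For (A.6), split the integral at $|z|^2=8D/\kappa$. The inner part is at most $\lambda^{-16\varepsilon/\kappa}\|h\|_K^2$. The outer part is at most $C\lambda^{-4}\int_{|z|^2>8D/\kappa}e^{-\kappa|z|^2}dz\le C$. ■

We next introduce the potential. Let $R^2=1/(\omega s_*)$, and write $\zeta\in\mathbb C$ as $\zeta=R\cosh(s+i\vartheta)$ with $s=s(\zeta)\ge0$. The set $\{s=0\}$ is the segment $[-R,R]$, and the other level sets of $s$ are ellipses. Define
$$U(\zeta)=\frac{R^2}4\big\{1+2\omega s+(\cosh2s-\omega\sinh2s)\cos2\vartheta\big\},$$
$$\Phi(\zeta)=\frac12+\frac{(\operatorname{Im}\zeta)^2}{\sigma^2},\qquad\Psi(\zeta)=1+\frac{(\operatorname{Im}\zeta)^2}{2\sigma^2}-\kappa(\operatorname{Re}\zeta)^2.$$
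The function $U$ is continuous on $\mathbb C$ and harmonic on $\{s>0\}$. We have $\cosh2s_*=1+\sigma^2$ and $\sinh2s_*=\omega\sigma^2$, and substitution gives
$$U=\zeta^2/2\ \text{ on }\{s=0\},\qquad U=\Psi=1+\frac{R^2}4\{1-(3+2\sigma^2)\cos2\vartheta\}\ \text{ on }\{s=2s_*\},\tag{A.7}$$
$$\Phi-U=\frac{R^2}4\big\{G(s)+(\omega\sinh s-\cosh s)^2(1-\cos2\vartheta)\big\}.\tag{A.8}$$
Here $G(s)=2\omega(s_*-s)-1-\cosh2s+\omega\sinh2s$. Since $G(s_*)=0$ and $G'(s)=4\sinh s\,(\omega\sinh s-\cosh s)$, we have $G(s)>0$ for $s\ne s_*$.

On the real axis, with $\xi=R\cosh s$,
$$U(\xi)=\frac{R^2}2(\cosh^2s+\omega s-\omega\sinh s\cosh s),\qquad U'(\xi)=R(\cosh s-\omega\sinh s).$$
Put $\xi_*=R\cosh s_*$ and $\xi_r=R\cosh s_r$. Then $U(\xi_*)=1/2$, and $U$ is strictly decreasing on $(\xi_*,\infty)$. Differentiation also gives
$$\max_{\xi\ge0}\{rU(\xi)-\xi^2/2\}=rU(\xi_r)-\xi_r^2/2=r\beta_r/2.\tag{A.9}$$

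Let $\Omega=\{0<s<2s_*\}$. Along a sequence $\lambda\to0$, call $g$ *extremal at* $(e_\lambda,\zeta_\lambda)$ if the $e_\lambda$ are real unit vectors and
$$|g(\sqrt D\zeta_\lambda e_\lambda)|\ge\exp\{D(U(\zeta_\lambda)-o(1))\}.$$

**Lemma 3.** *Let $g=\partial^\alpha q$ with $|\alpha|\le2$. For every real unit vector $e$,*
$$|g(\sqrt D\zeta e)|\le D^Ce^{DU(\zeta)}\qquad\text{whenever }s(\zeta)\le2s_*.\tag{A.10}$$
*Suppose that $g$ is extremal at $(e_\lambda,\zeta_\lambda)$, with $\zeta_\lambda$ in a compact subset of $\Omega$. Then for every $\xi\in(R,R\cosh2s_*)$ there are real numbers $\xi_\lambda\to\xi$ such that $g$ is extremal at $(e_\lambda,\xi_\lambda)$.*

**Proof of Lemma 3:** The function
$$v(\zeta)=D^{-1}\log|g(\sqrt D\zeta e)|-U(\zeta)-CD^{-1}\log D$$
is subharmonic on $\Omega$. For large $C$, it is nonpositive on $\partial\Omega$ by (A.4), (A.5) and (A.7). The maximum principle gives (A.10).

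Let $I\subset\Omega$ be a compact real interval with $\xi$ in its interior. Let $\mathfrak h$ be the harmonic measure of $I$ in $\Omega\setminus I$, extended by $1$ on $I$. This function is bounded away from zero on compact subsets of $\Omega$. The two-constants theorem [12, Section 4.3] states that $v\le\mathfrak h\max_Iv$. With $e=e_\lambda$, we have $v(\zeta_\lambda)\to0$, and so $\max_Iv\to0$. Letting $I$ shrink to $\xi$ sufficiently slowly completes the proof. ■

The next lemma shows that a large RKHS norm is visible on a complex line through the origin. It is the step in which $q$ is compared with a localized competitor.

**Lemma 4.** *Under (4.1),*
$$\sup_{e,\zeta}|q(\zeta e)|\,e^{-(\operatorname{Im}\zeta)^2/\sigma^2}\ge\lambda^{-1/2+o(1)},$$
*where $e$ ranges over real unit vectors and $\zeta$ over $\mathbb C$.*

**Proof of Lemma 4:** Suppose that, along a subsequence, the supremum is at most $\lambda^{-1/2+\delta}$ for some $\delta\in(0,1/2)$. Put $N=\lfloor\delta D\rfloor$. Let $\Pi$ project a function, on every sphere about the origin, onto the spherical harmonics of degree at most $N$.

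By the character formula, $\Pi h(z)=\int_{O(p)}\varpi(V)h(Vz)\,dV$ with respect to Haar probability measure. Here $|\varpi|\le\sum_{j\le N}d_j^2\le D^C$, where $d_j$ is the dimension of the space of harmonics of degree $j$. Hence $\Pi$ multiplies any rotation-invariant pointwise bound, and the norm $\|\cdot\|_1$, by at most $D^C$. It also fixes polynomials of degree at most $N$.

*Step 1: the projection has a small norm.* Let $H$ correspond to $q$ in (2.1). Decompose its homogeneous part of degree $j$ as
$$H_j=\sum_{2k+\ell=j}(z^Tz)^kY_{k,\ell},$$
where $Y_{k,\ell}$ is harmonic and homogeneous of degree $\ell$. These terms are orthogonal for $\|\cdot\|_F$, and $\Pi$ deletes those with $\ell>N$.

Let $\|\cdot\|_{\mathbb S}$ be the $\mathcal L^2$ norm for the uniform probability on the unit sphere, and let $(\cdot)_k$ denote the rising factorial. Then
$$\|(z^Tz)^kY_{k,\ell}\|_F^2=2^jk!\,(p/2)_{k+\ell}\,\|Y_{k,\ell}\|_{\mathbb S}^2.\tag{A.11}$$
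For $k=0$, this is [1, Theorem 5.14]. The general case follows by induction, because multiplication by $z^Tz$ is adjoint to the Laplacian, which maps $(z^Tz)^kY_{k,\ell}$ to $4k(k+\ell+p/2-1)(z^Tz)^{k-1}Y_{k,\ell}$.

We have $(p/2)_{k+\ell}\le(k+\ell)!\,(j+1)^{p-1}$ and $\binom jk\ge4^k/(j+1)$. So the coefficient in (A.11) is at most $2^\ell(j+p)!$, and
$$\|\Pi q\|_K^2\le2^N\sum_j(j+p)!\,\|H_j\|_{\mathbb S}^2\le C2^N\sup_e\int_{\mathbb C}|\zeta|^{2p}|q(\zeta e)|^2e^{-2(\operatorname{Im}\zeta)^2/\sigma^2}d\zeta.$$
The last step uses $\sum_j(j+p)!H_j(e)^2=\pi^{-1}\int|\zeta|^{2p}|H(\zeta e)|^2e^{-|\zeta|^2}d\zeta$. Apply our supposition for $|\zeta|^2\le8D/\kappa$, and Lemma 2 elsewhere. As $\log2<1$, we get
$$\|\Pi q\|_K^2\le D^C2^N\lambda^{-1+2\delta}\le\lambda^{-1+\delta}.$$

*Step 2: the projection is accurate near the origin.* By (A.2), there is a fixed $\varrho>0$ with $|q-T_Nq|\le\lambda$ on $|x|\le\varrho\sqrt D$. Since $\Pi T_Nq=T_Nq$, we have $|q-\Pi q|\le D^C\lambda$ on that ball.

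*Step 3: localization.* Fix $b$ so large that $\varepsilon=1/(2b^2)$ satisfies $16\varepsilon/\kappa\le\delta/2$. For $Z\sim N(0,I_p)$, let
$$\chi(x)=P(|x+bZ|\le\varrho\sqrt D/2),\qquad h=\chi\,\Pi q.$$
The function $\chi$ is entire, with $|\chi(z)|\le e^{\varepsilon|z|^2}$. Applying (A.6) to $\Pi q$ gives $\lambda\|h\|_K^2\le\lambda^{\delta/2}+C\lambda$.

Gaussian tail bounds give $\eta\in(0,1)$ such that $\chi(x)\le\lambda^\eta$ for $|x|>\varrho\sqrt D$ and $\int(1-\chi)\,d\gamma\le\lambda^\eta$. Together with Step 2 and $\|q-\Pi q\|_1\le D^C$, this yields $\|h-\chi q\|_1\le D^C\lambda^\eta$. Since $0\le\chi\le1$, convexity of the loss and the Cauchy–Schwarz inequality give
$$\mathcal E(\chi q)\le\mathcal E(q)+E[(1-\chi)|y|]\le\mathcal E(q)+C\lambda^{\eta/2}.$$
By optimality of $q$,
$$\lambda\|q\|_K^2\le\lambda\|h\|_K^2+\mathcal E(h)-\mathcal E(q)\le\lambda^c,$$
which contradicts (4.1). ■

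**Proof of Theorem 1:** On $|x|\le\xi_*\sqrt D$, (A.9) and (A.10) give $|g|^r\gamma\le D^Ce^{Dr\beta_r/2}$. Outside this ball, $|g|\le C\lambda^{-1/2}=Ce^{DU(\xi_*)}$ by (2.2). So the outside contributes at most $D^C\exp\{D(rU(\xi_*)-\xi_*^2/2)\}$ to $\|g\|_r^r$. Another use of (A.9) proves the upper bound.

Now assume (4.1). The lower bound takes three steps.

*Step 1: $q$ is extremal.* Lemma 4 gives $e_\lambda$ and $\zeta_\lambda$ with
$$|q(\sqrt D\zeta_\lambda e_\lambda)|\ge e^{D(\Phi(\zeta_\lambda)-o(1))}.$$
The difference $\Phi-\Psi$ increases along rays from the origin, and it is at least $R^2G(2s_*)/4>0$ on $\{s=2s_*\}$. Thus (A.5) forces $s(\zeta_\lambda)<2s_*$ eventually. Then (A.8) and (A.10) force $s(\zeta_\lambda)\to s_*$. Since $\Phi\ge U$, the function $q$ is extremal at $(e_\lambda,\zeta_\lambda)$.

*Step 2: every partial derivative is extremal.* Let $\xi^\circ=R\cosh(3s_*/2)$. By Lemma 3, there are real points $x_\lambda$ with $|x_\lambda|/\sqrt D\to\xi^\circ$ and $|q(x_\lambda)|\ge e^{D(U(\xi^\circ)-o(1))}$.

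Fix $l$ and a small $t>0$. Move $x_\lambda$ by $t\sqrt D$ along the $l$-th axis, in a direction that increases the absolute value of that coordinate. The new point $x'$ satisfies
$$\sqrt{(\xi^\circ)^2+t^2}-o(1)\le|x'|/\sqrt D\le\xi^\circ+t+o(1).$$
Because $U$ is strictly decreasing on $(\xi_*,\infty)$, (A.10) gives $|q(x')|\le|q(x_\lambda)|/2$ eventually. By the mean value theorem, some point $x''$ on the segment has $|\partial_lq(x'')|\ge|q(x_\lambda)|/\sqrt D$. Letting $t\to0$ sufficiently slowly shows that $\partial_lq$ is extremal at $(x''/|x''|,|x''|/\sqrt D)$, with $|x''|/\sqrt D\to\xi^\circ$.

*Step 3: integration.* By Steps 1 and 2 and Lemma 3, there are real points $x^*_\lambda$ with $|x_\lambda^*|/\sqrt D\to\xi_r$ and $|g(x_\lambda^*)|\ge e^{D(U(\xi_r)-o(1))}$. On the unit ball about $x_\lambda^*$, (A.10) gives $|\nabla g|\le e^{D(U(\xi_r)+o(1))}$. Therefore $|g|\ge|g(x_\lambda^*)|/2$ on a ball of radius $e^{-o(D)}$, on which $\gamma=e^{-D(\xi_r^2/2+o(1))}$. Integrating over this ball and using (A.9) gives $\|g\|_r^r\ge e^{D(r\beta_r/2-o(1))}$. ■

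**Proof of Theorem 2:** The last assertion follows from Theorem 1 and Lemma 1. For the others, fix the level in Condition 2. We first show that (4.1) holds along some sequence of penalties.

If it does not, then $\lambda\|q_\lambda\|_K^2\le\lambda^\delta$ for some $\delta\in(0,1)$ and all small $\lambda$. Using $q_{\lambda/2}$ as a competitor gives
$$A(\lambda)\le A(\lambda/2)+(\lambda/2)\|q_{\lambda/2}\|_K^2.$$
Since $A(0+)=0$, iteration yields $A(\lambda)\le C\lambda^\delta$. The conditional excess loss of the prediction $Q^*(x)+v$ is
$$\ell(x,v)=\int_0^v\{F(Q^*(x)+t\,|\,x)-\tau\}\,dt.$$
On a ball $B$, it is at least $c_B\min(v^2,|v|)/2$. Hence $\int_B|q_\lambda-Q^*|\,dx\le C_B\lambda^{\delta/2}$.

Put $d_\lambda=q_\lambda-q_{\lambda/2}$ and $N=\lceil D/\sqrt{\log D}\rceil$, and fix $\varrho_0\ge\sqrt p$. By (A.2), $|d_\lambda-T_Nd_\lambda|\le\lambda$ on the complex ball $|z|\le\varrho_0$. Expansion in Legendre polynomials shows that every polynomial $T$ of degree at most $N$ satisfies
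$$\sup_{|z|\le\varrho_0}|T|\le C^N\int_{[-1,1]^p}|T|\,dx.$$
As $C^N=\lambda^{-o(1)}$, we obtain $\sup_{|z|\le\varrho_0}|d_\lambda|\le\lambda^{\delta/2-o(1)}$. These bounds are summable over $\lambda=2^{-j}$. So $q_{2^{-j}}$ converges locally uniformly on $\mathbb C^p$ to an entire function, which equals $Q^*$ almost everywhere. This contradicts Condition 2.

The norm $\|q_\lambda\|_K$ is nonincreasing in $\lambda$, and consecutive values of $n^{-a}$ have ratio tending to one. Therefore (4.1) also holds along a subsequence of $\lambda=n^{-a}$. Theorem 1 and Lemma 1 give the limit for the scores. The statement about $\widehat Q_\tau-Q^*_\tau$ follows from Theorem 1, because $\|\widehat Q_\tau-q\|_\infty=o_P(1)$ by (2.2) and (A.1). ■

**Lemma 5.** *In model (4.2) with $\mu=0$, (4.1) holds along every sequence $(\tau,\lambda)$ with $\lambda\to0$ and $|k_\tau|\ge c_0$.*

**Proof of Lemma 5:** Here $Q^*=b_1\nu_\tau+k_\tau|x_1|$. With $\varsigma(x)=b_1+b_2|x_1|$, the conditional excess loss is $\ell(x,v)=\varsigma(x)\ell_0(v/\varsigma(x))$. The function $\ell_0$ is convex, $\ell_0(0)=0$, and $\ell_0(v)\ge cv^2/(1+|v|)$. Put $\rho=q-Q^*$.

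*Step 1: the excess risk is not too small.* Evaluate Fourier transforms at $\xi=(\omega\sqrt{3D},0,\dots,0)$. By (A.3), $|\widehat{q\gamma}(\xi)|\le C\lambda$. Integration by parts gives $E[|x_1|\cos(Tx_1)]\sim-\sqrt{2/\pi}\,T^{-2}$ as $T\to\infty$, so $|\widehat{Q^*\gamma}(\xi)|\ge c/D$. Thus $\|\rho\|_1\ge c/D$, and the Cauchy–Schwarz inequality gives
$$\Delta(q)\ge c\int\frac{\rho^2}{\varsigma+|\rho|}\,d\gamma\ge\frac{c\|\rho\|_1^2}{\|\varsigma\|_1+\|\rho\|_1}\ge cD^{-2}.\tag{A.12}$$

*Step 2: a dilation reduces the excess risk.* Suppose that $\lambda\|q\|_K^2\le\lambda^{2\delta}$ along a subsequence, with $0<\delta<1/2$. Fix $t\in(1,\sqrt2]$ such that $\varepsilon=(t^2-1)(1+\sigma^{-2})$ satisfies $16\varepsilon/\kappa\le\delta$. Write $x^t=(tx_1,x_2,\dots,x_p)$. Choose $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ near zero, and set
$$h^\circ(x)=Q^*(x)+t^{-1}\chi(x_1)\rho(x^t).$$
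We have $t\varsigma(x)\ge\varsigma(x^t)$, and $\varsigma\ell_0(v/\varsigma)$ is nonincreasing in $\varsigma$. So $\ell(x,v/t)\le t^{-1}\ell(x^t,v)$. Also, $\gamma(x)\le e^{(t^2-1)/2}\gamma(x^t)$ when $|x_1|\le1$. Convexity and a change of variables therefore give
$$\Delta(h^\circ)\le\theta\,\Delta(q),\qquad\theta=t^{-2}e^{(t^2-1)/2}<1.\tag{A.13}$$

*Step 3: approximation in the RKHS.* Write $h^\circ=t^{-1}\chi(x_1)q(x^t)+B(x)$, where
$$B(x)=b_1\nu_\tau\{1-\chi(x_1)/t\}+k_\tau\{1-\chi(x_1)\}|x_1|.$$
The function $B$ is smooth, and it and each of its derivatives are $O(1+|x|)$. Multiply $B$ by $\prod_j\chi(x_j/D)$. Every derivative of the product has Lebesgue $\mathcal L^1$ norm $O(D^{p+1})$. Truncating its Fourier transform to $|\xi|\le D^{1/4}$ thus gives $B_D\in\mathcal H_K$ with
$$\|B-B_D\|_1=O(D^{-3}),\qquad\|B_D\|_K^2\le D^Ce^{\sigma^2\sqrt D/2}=\lambda^{-o(1)}.$$

Apply the same Fourier truncation to the one-variable function $\chi(v)e^{(t^2-1)v^2/2}$, and multiply the result by $e^{-(t^2-1)v^2/2}$. This gives an entire function $\chi_D$ with
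$$|\chi_D(x_1)-\chi(x_1)|\,\gamma(x)\le CD^{-3}\gamma(x^t),\qquad|\chi_D(z_1)|\le\lambda^{-o(1)}e^{(t^2-1)|z_1|^2}.$$
Let $h=t^{-1}\chi_D(x_1)q(x^t)+B_D$. Since $\|q\|_1\le C$, we have $\|h-h^\circ\|_1=O(D^{-3})$.

In the integral (2.1) for the first term of $h$, change variables from $z$ to $z^t$. The multiplier and the change in $W$ together contribute at most $\lambda^{-o(1)}e^{2\varepsilon|z|^2}$. So (A.6) gives $\lambda\|h\|_K^2\le\lambda^{\delta-o(1)}$. By optimality of $q$ and (A.13),
$$\Delta(q)\le\Delta(h)+\lambda\|h\|_K^2\le\theta\,\Delta(q)+O(D^{-3}),$$
which contradicts (A.12). ■

**Lemma 6.** *Let $q$ and $q^0$ be the population fits in (4.2) with polynomial parts $\mu$ and $0$. Then $\|q-q^0\|_K\le D^C$.*

**Proof of Lemma 6:** Put
$$\mu_\lambda(x)=\mu(x)e^{-|x|^2/(2\sigma^2)}\sum_{j\le N}\frac{\{|x|^2/(2\sigma^2)\}^j}{j!}.$$
A Poisson variable with random mean $|x|^2/(2\sigma^2)$ is negative binomial and has a geometric tail. The Cauchy–Schwarz inequality therefore gives $\|\mu-\mu_\lambda\|_1\le\lambda$ for $N=\lceil CD\rceil$.

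By (A.11), $\|(z^Tz)^j/(2^jj!)\|_F^2=(p/2)_j/j!\le(j+1)^{p-1}$. Multiplication by a coordinate increases the norm $\|\cdot\|_F$ of a polynomial of degree $j$ by a factor of at most $\sqrt{j+1}$. Hence $\|\mu_\lambda\|_K\le D^C$.

Let $d=q-q^0-\mu_\lambda$. Compare $q$ with $q^0+\mu_\lambda$ in the first model, and $q^0$ with $q-\mu_\lambda$ in the second. By strong convexity, each comparison raises the objective by at least $\lambda\|d\|_K^2$. Adding the two inequalities gives
$$2\lambda\|d\|_K^2\le2\|\mu-\mu_\lambda\|_1-2\lambda\langle d,\mu_\lambda\rangle_K.$$
Thus $\|d\|_K\le1+\|\mu_\lambda\|_K$. ■

**Proof of Theorem 3:** Let $S_w^0$ be the population score when $\mu=0$. Theorem 1 and Lemma 5 hold along arbitrary sequences of admissible levels, and hence uniformly over those levels. So $S_l^0=\lambda^{-\beta+o(1)}$ for every $l$. Lemmas 1 and 6 and (2.2) give
$$\widehat S_w^{1/2}=(S_w^0)^{1/2}+O_P(D^C),$$
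which proves the first limit.

By uniqueness, $q^0$ is invariant under orthogonal maps that fix the first coordinate. Thus $S_w^0=|w|^2S_2^0$ whenever $w_1=0$, and for such $w$,
$$\widehat S_w/S_2^0\xrightarrow{P}|w|^2.\tag{A.14}$$
This proves the second limit. ■

**Proof of Corollary 1:** The first claim is immediate from Theorem 3. In the model $y=K(0,x)\epsilon$, all covariates are informative and $Q^*_\tau=\nu_\tau K_0\in\mathcal H_K$. Optimality gives $\|q\|_K\le|\nu_\tau|$, so the scores are bounded in probability by Lemma 1. A deterministic threshold that is consistent for this model must therefore be bounded above. It then retains the noise covariates of (4.2). ■

**Proof of Corollary 2:** Write $\Sigma=\Gamma\Gamma^T$ with $\Gamma$ lower triangular and $\Gamma_{11}=1$. In the variables $\Gamma^{-1}x$, the design is standard normal, the kernel is $K$, and the model still has the form (4.2). Differentiation in $x_l$ becomes differentiation along the $l$-th column $w$ of $\Gamma^{-1}$. For $l\ge2$, we have $w_1=0$ and $|w|^2=(\Sigma^{-1})_{ll}$. Now apply (A.14). ■

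**Proof of Theorem 4:** Let $x_l$ be noise, and put $g=\partial_lq$ and $h=\partial_lg-x_lg$. By (2.1) and (A.5), $h\in\mathcal H_K$. The first-order condition for $q$ is
$$2\lambda\langle q,h\rangle_K=\int\psi h\,d\gamma,\qquad\psi(x)=\tau-F(q(x)|x).$$
Since $x_l$ is noise, $\partial_l\psi=-f(q|x)g$. Also $h\gamma=\partial_l(g\gamma)$. Integration by parts in $x_l$ gives
$$\int f(q|x)g^2\,d\gamma=2\lambda\langle q,h\rangle_K.$$

We evaluate the inner product through (2.1), where (A.5) justifies further integrations by parts. First, $\langle q,\partial_lg\rangle_K=-\|g\|_K^2\le0$. Next, with $z_l=u+iv$, we have $\operatorname{Re}(\bar q\,z_lg)=\frac12(u\partial_u+v\partial_v)|q|^2$. Therefore
$$-\langle q,x_lg\rangle_K=(\pi\sigma^2)^{-p}\int|q|^2(1-2v^2/\sigma^2)W\,dz\le\|q\|_K^2.$$
Since $\lambda\|q\|_K^2\le A(\lambda)\to0$, this proves (4.3).

For any $l$ and any $M'>0$, define
$$T_l(M')=\frac1m\sum_k\int_{[-M,M]^p}1\{|\widetilde Q_{\tau_k}|\le M'\}(\partial_l\widetilde Q_{\tau_k})^2d\gamma.$$
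By (2.2) and (A.1), $\max_k\|\widehat Q_{\tau_k}-\widetilde Q_{\tau_k}\|_\infty\le1$ with probability tending to one. The argument of Lemma 1 then gives
$$T_l(M-1)^{1/2}-o_P(1)\le\widehat T_l^{1/2}\le T_l(M+1)^{1/2}+o_P(1).$$
If $x_l$ is noise, Condition 3 and (4.3) imply $T_l(M+1)\to0$.

Finally, suppose that $Q^*=Q^*_{\tau_k}$ depends on $x_l$, and let $[\cdot]$ denote clipping to $[-(M-1),M-1]$. For all large $M$, the function $[Q^*]$ has positive distance in $\mathcal L^2([-M,M]^p)$ from the functions that do not depend on $x_l$.

The quantile is unique and $\Delta(q)\to0$, so $q\to Q^*$ in $\mathcal L^1(\gamma)$ [7, Section 3.1]. Hence $[q]\to[Q^*]$ in $\mathcal L^2([-M,M]^p)$. The one-dimensional Poincaré inequality in $x_l$ now bounds $\int_{[-M,M]^p}(\partial_l[q])^2dx$ away from zero. Since $|\partial_l[q]|\le1\{|q|\le M-1\}|\partial_lq|$ almost everywhere, we conclude that $\liminf T_l(M-1)>0$. ■
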